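# When Are Shapes From Pixels Binary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shape can be reconstructed from its pixels by minimizing total variation over the non-negative images that reproduce them. This convex program relaxes the search for a consistent shape of least perimeter, and it has been suggested that the two agree once the sampling is dense enough. We determine when this is true for the box kernel. To a smooth shape we attach a number $\mu$, the lowest eigenvalue of a Schrödinger operator on its boundary. The potential involves the curvature, its derivative, and a universal function of the angle with the grid. Under a mild non-degeneracy assumption, the following holds for a fraction of grid offsets that tends to one as the density grows. If $\mu>0$, the convex program has a unique solution, and it is binary. If $\mu<0$, no solution is binary. Both cases occur. Every ellipse has $\mu<0$, an open set of convex shapes has $\mu>0$, and rotating a shape can change the sign.

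## I. Introduction

A digital camera records a shape as an array of gray values. When the sensor averages over square cells, each value is the fraction of a cell covered by the shape, and many shapes share the same fractions. Fatemi, Amini, Baboulaz and Vetterli [1] proposed to select one of least perimeter. They compute it by minimizing the total variation (TV) over all non-negative images with the given pixels. The second problem is convex, but it can replace the first only when it has a binary solution. They gave a sufficient condition for this, called reducibility, and interpreted it as a lower bound on the sampling density.

In this paper, we fix a smooth shape, let the density grow, and ask which shapes end up with a binary solution. One might expect all of them to do so, since the boundary becomes nearly straight on the scale of a cell. One might also expect none to do so, since blurring a disc radially gains mass at no cost in total variation. Neither is correct. The grid leaves a term of order one in the second variation of the problem, and this term stabilizes some shapes and not others.

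### A. Related Works

With a single linear measurement, the relaxation is exact because normalized level sets of a minimizer are again minimizers [2]. Thresholding works similarly in two-phase segmentation [3]. With many measurements, thresholding destroys consistency. The representer theorems of [4], [5] provide solutions with finitely many gray levels, but the bound on their number grows with the number of measurements.

The closest work is [1], where reducibility brings the problem back to a single measurement. We show in Section IV-B that, for the box kernel, this condition fails on all fine grids. De Castro, Duval and Petit [6] prove that TV regularization preserves the structure of a piecewise constant image under small noise. They assume $C^1$ kernels and a dual certificate whose prescribed curvature problem is strictly stable. Our criterion is also one of strict stability. Here, however, the certificate is discontinuous and has to be constructed, and its stability has to be computed from the shape. Holler and Wirth [7] prove exact recovery with anisotropic TV for images with axis-parallel edges.

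Interfaces can also be recovered from cell averages by local fitting, with arbitrarily high order [8]. Discretizations of TV under integrality constraints are studied in [9]. To our knowledge, no earlier work decides whether the relaxation of [1] is exact for a given smooth shape at high density.

### B. Contributions

We prove a zero-one law for the exactness of the relaxation (Theorem 1). It is governed by the sign of the lowest eigenvalue of

$$-\frac{d^2}{ds^2}-\kappa^2-c(\theta)\,\kappa'$$

on the boundary. Here $s$ is arc length, $\kappa$ is the curvature, $\theta$ is the tangent angle, and $c$ depends only on the square grid. The shape may be non-convex and may have several components and holes. When the eigenvalue is positive, we also prove that the solution is unique.

We then estimate $c$ and show that both signs occur (Theorem 2). The positive examples rest on an exact computation at the slopes $1/3$ and $1/2$.

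Several tools are classical. We use the three-moment equations for cubic splines [10], the associated quadrature weights [11], and the Riccati substitution of Legendre and Jacobi. We measure errors by the Bregman distance of a calibration, as in [12], [13].

### C. Organization of the paper

Section II defines the problem. Section III introduces the spline weights and the function $c$. Section IV contains the main theorem, and Section V applies it to examples. Section VI concludes. Four lemmas are proved in the appendices.

## II. Problem Definition

Divide $\Omega=[0,1]^2$ into $m\times m$ square cells of side $h=1/m$. The pixels of an image are its means over the cells. For a shape $S$, let $\mathcal C$ be the set of non-negative images of bounded variation that have the same pixels as $\chi_S$. We call these images *consistent*. The two problems of [1] are

$$\min\{\operatorname{Per}(E):\chi_E\in\mathcal C\},\tag{$P_0$}$$

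$$\min\{TV(I):I\in\mathcal C\}.\tag{$P_1$}$$

Both minima are attained, by compactness. The relaxation is *exact* if they are equal, that is, if $(P_1)$ has a solution with values in $\{0,1\}$. Our shapes stay away from $\partial\Omega$. For small $h$, consistent images therefore vanish near $\partial\Omega$, and we extend them by zero to the plane. We refer to [14] for standard facts on functions of bounded variation.

A *smooth shape* is an open set $S$, with closure in $(0,1)^2$, whose boundary $\Gamma$ is $C^\infty$ and consists of finitely many disjoint closed curves. We parametrize each curve by arc length, $s\mapsto\gamma(s)$, with $S$ on the left. The tangent is $(\cos\theta,\sin\theta)$, the outer normal is $\nu=(\sin\theta,-\cos\theta)$, and $\kappa=\theta'$.

**Definition 1.** A smooth shape is *admissible* if $\kappa\ne0$ at every point where the tangent is horizontal or vertical.

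By Sard's theorem, almost every rotation of a smooth shape is admissible.

We allow the shape to be offset from the grid by $h\xi$, where $\xi\in[0,1]^2$. It is convenient to keep $S$ fixed and move the grid. Let $s_j$ be the successive parameters at which $\Gamma$ meets a grid line. Let $\alpha_j$ be the sine of the angle between the two, and let $h\delta_j$ be the distance from $\gamma(s_j)$ to the nearest grid vertex.

**Definition 2.** The grid is in *general position* if the following hold.

- **(G1)** Wherever $\Gamma$ is within $h^{1.5}$ of a grid line, the sine of its angle with that line is at least $h^{0.6}$.
- **(G2)** $\sum_j(\alpha_j\delta_j)^{-1}\le h^{-1.1}$.

**Lemma 1.** *If $S$ is admissible and $\xi$ is uniform, the grid is in general position with probability $1-O(h^{0.1}\log(1/h))$.*

**Proof.** There are finitely many horizontal or vertical tangents. If (G1) fails, one of them is within $O(h^{1.2})$ of a parallel grid line. This has probability $O(h^{0.2})$.

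For either family of grid lines, the area formula gives $\mathbb E\sum_j\alpha_j^{-1}=\operatorname{Per}(S)/h$. Given the offset normal to these lines, each $\delta_j$ is uniform on $[0,1/2]$. Thus some $\delta_j$ is below $h^2$ with probability $O(h)$. The terms with $\delta_j\ge h^2$ have expected sum $O(h^{-1}\log(1/h))$, and Markov's inequality finishes the proof. ∎

From now on, $C$ denotes constants independent of the grid. The symbol $o(1)$ refers to $h\to0$, uniformly over grids in general position.

## III. Spline Weights

A smooth curve that is critical for $(P_0)$ has constant curvature in each cell. Its curvature changes by jumps, some on vertical grid lines and some on horizontal ones. We need to know how the total change is shared between the two families. The shares turn out to be the weights of cubic spline quadrature.

A *mesh* is a non-decreasing, doubly infinite sequence of nodes $x_i$ whose gaps $\ell_i=x_{i+1}-x_i$ satisfy $\ell_i\le2$ and $\ell_{i-1}+\ell_i\ge1/2$. Its *moments* are the bounded solution of

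$$\ell_{i-1}M_{i-1}+2(\ell_{i-1}+\ell_i)M_i+\ell_iM_{i+1}=\tfrac14(\ell_{i-1}^3+\ell_i^3).\tag{1}$$

After division by $\ell_{i-1}+\ell_i$, the operator on the left is $2+P$, with $P$ tridiagonal and stochastic. Its inverse has norm at most $1$ for the supremum norm, and at most $2$ for the norm $\sup_i(2/3)^{|i|}|M_i|$. The divided coefficients are Lipschitz functions of the gaps. Hence the moments are uniformly bounded, and any two meshes satisfy

$$|M_0-\tilde M_0|\le C\sup_i\,(2/3)^{|i|}\,|\ell_i-\tilde\ell_i|.\tag{2}$$

The *weight* of a node with positive adjacent gaps is

$$w_i=\frac{\ell_{i-1}+\ell_i}{2}+\frac{M_i-M_{i-1}}{\ell_{i-1}}+\frac{M_i-M_{i+1}}{\ell_i}.\tag{3}$$

A *line mesh* consists of the crossings of a straight line with the unit grid, measured by arc length, with vertices counted twice. It is a union of at most two arithmetic progressions. Its gaps can be arbitrarily small, but a symmetry keeps its weights bounded.

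**Lemma 2.** *On every line mesh, $|M_{i+1}-M_i|\le C\ell_i$ with an absolute constant $C$. In particular, the weights are uniformly bounded.*

**Proof.** We may assume $\ell_i<1$, so that $x_i$ and $x_{i+1}$ belong to different progressions. Reflection about their midpoint exchanges these two nodes and maps each progression onto its translate by $\pm\ell_i$. Under these translations, every other node stays on its side of the pair. Sorting does not increase the supremum distance between sequences, so the gaps of the two meshes differ by at most $2\ell_i$. The moment of the reflected mesh at index $i$ is $M_{i+1}$. Now apply (2). ∎

Fix a direction $\theta\notin\frac\pi2\mathbb Z$. Draw a line in this direction through a uniformly chosen point of a vertical cell edge. Let $p(\theta)$ be the mean weight of that node, multiplied by the density $|\cos\theta|$ of vertical crossings. Define $q(\theta)$ likewise, using a horizontal edge and the density $|\sin\theta|$.

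By (3) and Lemma 2, the weights on a segment of length $L$ sum to $L+O(1)$. Averaging over translations and letting $L\to\infty$ gives $p+q=1$. We define

$$c(\theta)=p(\theta)\tan\theta-q(\theta)\cot\theta,\tag{4}$$

and set $c=0$ on $\frac\pi2\mathbb Z$. The following facts are proved in Appendix A.

**Lemma 3.** *The function $c$ is odd, $\frac\pi2$-periodic, and continuous off $\frac\pi2\mathbb Z$. It satisfies*

$$|c|\le2,\qquad c(\arctan\tfrac13)\le\tfrac2{51},\qquad c(\arctan\tfrac12)\ge\tfrac3{16}.$$

## IV. Binary Shape Recovery

We construct a consistent shape bounded by circular arcs and examine its second variation. If the second variation is positive, a calibration shows that this shape is the only solution of $(P_1)$. If it has a negative direction, mixing in a faint copy of a nearby shape lowers the total variation.

### A. Theoretical Results

**Definition 3.** For a smooth shape $S$ and $\psi\in H^1(\Gamma)$, let

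$$\mathcal Q(\psi)=\int_\Gamma\big(\psi'^2-(\kappa^2+V)\psi^2\big)\,ds,\qquad V=c(\theta)\kappa'.$$

The *stability index* $\mu(S)$ is the minimum of $\mathcal Q(\psi)$ subject to $\int_\Gamma\psi^2\,ds=1$.

The sign of $\mu$ is invariant under translations and dilations of $S$.

**Theorem 1.** *Let $S$ be admissible. There is $h_0>0$ such that the following holds for every grid in general position with $h<h_0$.*

*(i) If $\mu(S)>0$, then $(P_1)$ has exactly one solution, and this solution is binary.*

*(ii) If $\mu(S)<0$, then the minimum of $(P_1)$ is strictly smaller than that of $(P_0)$. No solution of $(P_1)$ is binary.*

*For a uniformly random offset, the probability that the relaxation is exact therefore tends to $1$ in case (i) and to $0$ in case (ii).*

The proof uses three lemmas, which are proved in Appendices B–D. In all three, $S$ is admissible, the grid is in general position, and $h$ is small.

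**Lemma 4.** *There is a consistent shape $S^*$ whose boundary $\Gamma^*$ is given by $\gamma^*=\gamma+\phi\nu$, where $\phi\in W^{2,\infty}$ and*

$$|\phi|\le Ch^3,\qquad|\phi'|\le Ch^2,\qquad\|\phi''\|_\infty=o(1).$$

*The curve $\Gamma^*$ avoids the vertices and crosses the grid lines transversally, at parameters $s_j^*=s_j+O(h^{2.4})$. It visits each cell at most once. In the cell $Q_j$ entered at $s_j^*$, it has constant curvature $\eta_j$.*

*Put $\Delta_j=\eta_j-\eta_{j-1}$, and let $\theta_j^*$ be the tangent angle of $\Gamma^*$ at $s_j^*$. Put $c_j=\tan\theta_j^*$ if the line crossed is vertical, and $c_j=-\cot\theta_j^*$ if it is horizontal. Then, uniformly over arcs $A$,*

$$\sum_{s_j^*\in A}\frac{|\Delta_j|}{\alpha_j}\le C|A|+o(1),\qquad\sum_{s_j^*\in A}\Delta_jc_j=\int_AV\,ds+o(1).\tag{5}$$

Let $\tau^*$, $\nu^*$, $\bar\eta$ and $v$ be the unit tangent, outer normal, curvature and speed of $\gamma^*$. Then $\bar\eta\to\kappa$ and $v\to1$ uniformly. Let $r$ be the signed distance to $\Gamma^*$, positive outside $S^*$. For some $\rho>0$ independent of $h$, the map

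$$X(s,r)=\gamma^*(s)+r\nu^*(s)$$

gives bi-Lipschitz coordinates on $\{|r|<\rho\}$, with Jacobian $J=v(1+\bar\eta r)\in[\frac12,2]$.

**Lemma 5.** *Fix $\varepsilon>0$. After decreasing $\rho$ independently of $h$, there is a vector field $z$, vanishing for $|r|\ge\rho$, with the following properties.*

*(a) For $|r|<\rho$, we have $|z|^2\le1-\varepsilon r^2/2$ and $|z-\nu^*|\le C|r|$.*

*(b) We have $|\operatorname{div}z|\le C$ and $\int_{S^*}\operatorname{div}z=\operatorname{Per}(S^*)$.*

*(c) On each $Q_j$, we have $\operatorname{div}z=\eta_j+gr$ for a function $g$ with $\mu(S)-2\varepsilon\le g\le C$.*

Define the *excess* of an image by

$$\mathcal E(I)=TV(I)-\int I\operatorname{div}z.$$

For smooth $I$, it equals $\int(|\nabla I|+z\cdot\nabla I)$. By (a) and strict approximation, every image of bounded variation satisfies

$$\int\min(r^2,\rho^2)\,|\nabla I|\le C\,\mathcal E(I).\tag{6}$$

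**Lemma 6.** *If $\chi_E$ is consistent, then $\int|r|\,|\chi_E-\chi_{S^*}|\le Ch^2\,\mathcal E(\chi_E)$.*

**Proof of Theorem 1.** Let $I\in\mathcal C$ and $u=I-\chi_{S^*}$. Then $u$ has mean zero on every cell. By Lemma 5,

$$TV(I)-\operatorname{Per}(S^*)=\mathcal E(I)+\sum_j\int_{Q_j}g\,r\,u+\sum_{Q\text{ full}}\int_Qu\operatorname{div}z.\tag{7}$$

Here a cell is *full* if its pixel is $1$. Cells with pixel $0$ do not contribute, because $I\ge0$ forces $I=0$ on them.

*Case (i).* Take $\varepsilon=\mu(S)/2$, so that $g\ge0$. Problem $(P_1)$ allows values above $1$, so we first bound $U=(I-1)_+$. The coarea formula gives $\mathcal E(I)=\mathcal E(I-U)+\mathcal E(U)$, and both terms are non-negative. Hence

$$TV(U)\le\mathcal E(I)+C\|U\|_1.$$

The cells that meet $\{|r|\le h^{1/3}\}$ have total area $O(h^{1/3})$. Since $\|U\|_2\le C\,TV(U)$, the integral of $U$ over them is at most $Ch^{1/6}TV(U)$. On any other cell $Q$, the mean of $I$ is $0$ or $1$, and Poincaré's inequality gives $\int_QU\le Ch\int_Q|\nabla I|$. By (6), these cells contribute at most $Ch^{1/3}\mathcal E(I)$. For small $h$, we conclude that

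$$\|U\|_1\le Ch^{1/6}\mathcal E(I).$$

On $Q_j$ we have $ru\ge-|r|U$. On a full cell, $\int_Q|u|=2\int_QU$. So (7) yields

$$TV(I)-\operatorname{Per}(S^*)\ge\mathcal E(I)-C\|U\|_1\ge\tfrac12\mathcal E(I).$$

Thus $\chi_{S^*}$ solves $(P_1)$, and every solution has zero excess. By (6), such a solution is constant on each component of the complement of $\Gamma^*$. Each component contains a whole cell, so consistency gives $I=\chi_{S^*}$.

*Case (ii).* Take $\varepsilon=1$. If $I$ is binary, then $u=0$ on full cells. By (7) and Lemma 6,

$$TV(I)-\operatorname{Per}(S^*)\ge(1-Ch^2)\,\mathcal E(I)\ge0.$$

The minimum of $(P_0)$ is therefore $\operatorname{Per}(S^*)$. It remains to find a consistent image of smaller total variation.

Let $\psi>0$ be the normalized ground state of $\mathcal Q$ on a component of $\Gamma$ that attains $\mu(S)$. We work on that component. By Lemma 4,

$$\mathcal Q_h:=\int\Big(\frac{\psi'^2}{v}-v\bar\eta^2\psi^2\Big)ds-\sum_j\Delta_jc_j\,\psi(s_j^*)^2=\mu(S)+o(1).$$

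So $\mathcal Q_h<0$ for small $h$. Fix such a grid.

For small $t>0$, move this boundary component to $r=t\psi(s)$, and call the resulting shape $F$. It differs from $S^*$ only in the cells $Q_j$. As $t\to0$,

$$\operatorname{Per}(F)=\operatorname{Per}(S^*)+t\int v\bar\eta\psi\,ds+\frac{t^2}2\int\frac{\psi'^2}v\,ds+o(t^2).$$

Near the $j$th crossing, the grid line has the equation $s=s_j^*-c_jr+o(r)$. The area gained in $Q_j$ is therefore

$$A_j=\int_{s_j^*}^{s_{j+1}^*}v\big(t\psi+\tfrac12\eta_jt^2\psi^2\big)ds+\frac{t^2}2\big(c_j\psi(s_j^*)^2-c_{j+1}\psi(s_{j+1}^*)^2\big)+o(t^2).$$

Summation by parts gives

$$B:=\operatorname{Per}(F)-\operatorname{Per}(S^*)-\sum_j\eta_jA_j=\tfrac12t^2\mathcal Q_h+o(t^2).$$

Fix $t$ such that $B<0$.

For small $\lambda>0$, deform each arc of $\Gamma^*$ by a multiple of a fixed smooth bump supported in its interior. Choose the multiples so that the area in $Q_j$ changes by exactly $-\lambda A_j/(1-\lambda)$. The resulting shape $E_\lambda$ has perimeter

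$$\operatorname{Per}(S^*)-\frac\lambda{1-\lambda}\sum_j\eta_jA_j+O(\lambda^2).$$

The image $\lambda\chi_F+(1-\lambda)\chi_{E_\lambda}$ is consistent. Its total variation is at most $\operatorname{Per}(S^*)+\lambda B+O(\lambda^2)$, which is less than $\operatorname{Per}(S^*)$ for small $\lambda$.

The last assertion of the theorem follows from Lemma 1. ∎

### B. The Role of the Sampling Density

In Theorem 1, high density is needed for the criterion to apply, but the shape determines the outcome. We now show that case (i) cannot be reached through reducibility.

Recall the condition from [1, Definition 4]. For a convex combination $f$ of the kernels of non-zero pixels, a Cheeger set is a minimizer of $\operatorname{Per}(E)/\int_Ef$ within the union of their cells. Let $I^f$ be the multiple of the indicator of the maximal Cheeger set for which $\int fI^f=\int f\chi_S$. Reducibility requires each non-zero pixel to pass one of two tests:

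1. The corresponding pixel of $I^f$ is strictly smaller whenever its kernel is omitted from $f$.
2. The corresponding pixel of $I^f$ is no larger, for every $f$.

**Proposition 1.** *Box-kernel measurements that contain a $3\times3$ block of ones are not reducible.*

**Proof.** Rescale the cells to unit size, and center the block at the origin. Let $f$ be the uniform probability density either on the eight outer cells or on all nine. In both cases the maximal Cheeger set $E$ lies in the block, because otherwise intersecting with the block would lower its perimeter.

Each component of $E$ is a Cheeger set. So is its convex hull, since taking the convex hull of an indecomposable planar set does not increase perimeter [15]. By maximality, the components are convex. Comparison with the block shows that each has perimeter at most $3/2$ times its area. By the isoperimetric inequality, this area is at least $16\pi/9>9/2$.

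Hence $E$ is a single convex set, and it has the symmetries of the block. It contains the central cell, since otherwise it would lie in $\{|x|+|y|\le1\}$. The central pixel of $I^f$ is thus $1/\int_Ef\ge1$. For eight cells, this violates the first test. For nine cells the inequality is strict, because cutting off a small corner of the block improves its ratio. This violates the second test. ∎

Every smooth shape produces such a block on all sufficiently fine grids.

## V. Examples

We now evaluate the criterion for specific shapes. In statements about rotations, the shape is scaled to fit in $\Omega$.

**Theorem 2.**

*(i) Every ellipse, in every orientation, has $\mu<0$.*

*(ii) Every smooth shape has $\mu<0$ for a set of orientations of positive measure.*

*(iii) There are convex shapes with everywhere positive curvature and $\mu>0$. They form an open set of smooth shapes in the $C^3$ topology.*

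Together with Theorem 1, parts (ii) and (iii) give one shape whose reconstruction is binary in some orientations and gray in others, with probability tending to one.

**Proof.** If $\kappa=k(\theta)>0$, we can use $\theta$ as the variable. With dots for its derivatives,

$$\mathcal Q(\psi)=\int_0^{2\pi}\big(k\,(\dot\psi^2-\psi^2)-c\,\dot k\,\psi^2\big)\,d\theta.\tag{8}$$

*(i)* Up to scale, an ellipse has $k=(1+y)^{3/2}$, where $y=\lambda\cos2(\theta-\theta_0)$ and $0\le\lambda<1$. Since $c$ has period $\pi/2$, we may compute $\mathcal Q(1)$ with $k$ replaced by

$$\bar k=\tfrac12\big((1+y)^{3/2}+(1-y)^{3/2}\big).$$

This is a power series in $y^2$ with positive coefficients, so

$$1+\tfrac38y^2\le\bar k\le1+(\sqrt2-1)y^2.$$

Its total variation over $[0,2\pi]$ is thus at most $8(\sqrt2-1)\lambda^2$. Using $|c|\le2$, we obtain

$$\mathcal Q(1)\le-2\pi\big(1+\tfrac3{16}\lambda^2\big)+16(\sqrt2-1)\lambda^2<0.$$

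*(ii)* Rotation by an angle $\omega$ replaces $c(\theta)$ with $c(\theta+\omega)$. Since $c$ has mean zero, the average of $\mathcal Q(1)$ over $\omega$ is $-\int\kappa^2\,ds<0$.

*(iii)* Let $\theta_1=\arctan\frac13$ and $\theta_2=\arctan\frac12$. We will concentrate the curvature between these two directions. By Lemma 3,

$$\arctan c(\theta_2)-\arctan c(\theta_1)\ge\arctan\tfrac{121}{822}>\arctan\tfrac17=\theta_2-\theta_1.$$

Hence there is a function $T(\theta)=\tan(\theta-a)$, smooth on $[\theta_1,\theta_2]$, with $T(\theta_1)>c(\theta_1)$ and $T(\theta_2)<c(\theta_2)$. Since $\dot T=1+T^2$,

$$\mathcal B(\psi):=\int_{\theta_1}^{\theta_2}(\dot\psi^2-\psi^2)\,d\theta+\big[c\psi^2\big]_{\theta_1}^{\theta_2}=\int_{\theta_1}^{\theta_2}(\dot\psi+T\psi)^2d\theta+\big[(c-T)\psi^2\big]_{\theta_1}^{\theta_2}.$$

Both boundary terms on the right have positive coefficients. So $\mathcal B$ is coercive on $H^1(\theta_1,\theta_2)$.

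Let $K$ be the union of the four translates of $[\theta_1,\theta_2]$ by multiples of $\pi/2$, and let $\mathcal B_K$ be the sum of the corresponding forms. Each complementary interval is shorter than $\pi/2$. On such an interval, subtract the linear interpolant of $\psi$ and apply Wirtinger's inequality. This bounds $\int\psi^2$ by $\frac12\int\dot\psi^2$ plus a multiple of the squared end values. It follows that

$$\int_0^{2\pi}(\dot\psi^2-\psi^2)\,d\theta\ge\tfrac13\|\psi\|_{H^1}^2-C\|\psi\|_{H^1(K)}^2.$$

Fix $N$ so large that $N\mathcal B_K$ dominates the last term.

Now take $k=1+N\zeta$, where $\zeta$ is smooth and $\frac\pi2$-periodic, equals $1$ on $K$, and falls monotonically to $0$ within a distance $\epsilon$ of $K$. By periodicity, $\int_0^{2\pi}e^{i\theta}k^{-1}d\theta=0$. So $k$ is the curvature of a closed convex curve. The function $c$ is continuous at the ends of $K$, and bounded sets in $H^1$ are equicontinuous. Therefore (8) gives

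$$\mathcal Q(\psi)\ge\int_0^{2\pi}(\dot\psi^2-\psi^2)\,d\theta+N\mathcal B_K(\psi)-e(\epsilon)\|\psi\|_{H^1}^2,$$

where $e(\epsilon)\to0$ as $\epsilon\to0$. Thus $\mu>0$ for small $\epsilon$.

Finally, a small $C^3$ perturbation of a positively curved shape changes its length slightly and changes the potential $\kappa^2+V$ slightly in $L^1$. Since $H^1\subset L^\infty$, coercivity persists. ∎

Part (i) includes the disc, which is the unique solution of $(P_0)$ on fine grids by the isoperimetric inequality. It does not contradict the successful recovery of circles reported in [1]. Those images were computed on a finite raster and then thresholded.

## VI. Conclusion

For the box kernel and an admissible shape, dense sampling makes the convex relaxation exact when the stability index is positive, and inexact when it is negative. The index records how the jumps in curvature are divided between horizontal and vertical grid lines. This division does not fade as the cells shrink, which is why the orientation of the shape matters at arbitrarily high resolution.

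Our results leave open the borderline case $\mu=0$ and the vanishing fraction of grids that are not in general position. They also do not cover overlapping kernels, for which the curvature of a critical shape need not be constant on cells.

## Appendix A: Proof of Lemma 3

Reflection in an axis preserves $p$ and $q$, and reflection in the diagonal exchanges them. This gives the symmetries of $c$. Continuity follows from (2), Lemma 2 and dominated convergence.

It remains to treat $t=\tan\theta\in(0,1]$. Measure lengths along the $x$-axis, which multiplies gaps and weights by $\cos\theta$. The vertical crossings are then the integers, and the horizontal crossings are $1/t$ apart. Apart from a null set of offsets, each unit interval is either *free* or *occupied* by one horizontal node. Let $\bar w$ be the mean weight of a horizontal node in these units. Then $q=t\bar w$, so

$$c=t-(1+t^2)\,\bar w.\tag{9}$$

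Put $n=\frac1{12}-M$ at the integer nodes. Consider an interval with end values $n$ and $n'$. Suppose it is occupied at distance $x$ from the first end, and let $y=x(1-x)$. By (1), the moment of the horizontal node is $\frac1{12}-\frac38y+\frac12(xn+(1-x)n')$. By (3), its weight is

$$w=\frac18+\frac{2n+n'}{2x}+\frac{n+2n'}{2(1-x)}=\frac18+\frac{3(n+n')+(1-2x)(n-n')}{4y}.\tag{10}$$

Equation (1) at an integer node says that the contributions of its two adjacent intervals sum to zero. A free interval contributes $2n+n'$. An occupied one contributes

$$2n+n'-(2-x)yw=\big(2x-\tfrac12x^2\big)n-\tfrac12y\,n'-\tfrac18(2-x)y.\tag{11}$$

*Slope $1/2$.* Free and occupied intervals alternate. The equations at the two ends of an occupied interval give

$$n+n'=\tfrac12yw,\qquad n-n'=\tfrac12(1-2x)yw.$$

Since $(1-2x)^2=1-4y$, equation (10) gives $w=1/(4+4y)$. Thus $\bar w\le1/4$, and (9) gives $c\ge3/16$.

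*Slope $1/3$.* Every third interval is occupied. The value at the node between two free intervals is $-(n+n')/4$. The other two equations give

$$n+n'=\tfrac23yw,\qquad n-n'=\tfrac13(1-2x)yw.$$

Hence $w=3/(10+8y)$. The mean of $y$ is $1/6$, so Jensen's inequality gives $\bar w\ge9/34$. By (9), $c\le2/51$.

*The uniform bound.* By continuity, we may take $t$ rational, so that the mesh is periodic. The coefficient of $n$ exceeds the modulus of the coefficient of $n'$ by $1$ for a free interval, and by $3x/2$ on the right side of (11). If both intervals at a node are occupied, their distances $x$ sum to $1/t\ge1$. Every equation therefore has a positive margin, of at least $3/4$ per occupied interval. If the inhomogeneous terms are at most $b$ per occupied interval, the solution is bounded by $4b/3$.

Since $(2-x)y/8\le1/20$, we get $|n|\le1/15$. Now translate the horizontal nodes at unit speed. The values $n$ are continuous by (2) and Lemma 2, and they are smooth except at finitely many offsets. With $n,n'$ fixed, the derivative of the right side of (11) has modulus at most $\frac52\cdot\frac1{15}+\frac14=\frac5{12}$. The same maximum principle shows that each $n$ is $\frac59$-Lipschitz in the offset.

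Since $w$ is bounded, (10) shows that $2n+n'\to0$ as $x\to0$. Hence $|2n+n'|\le\min(\frac15,\frac53x)$, and the symmetric bound holds at the other end. Averaging (10) gives

$$\big|\bar w-\tfrac18\big|\le\int_0^1\min\Big(\frac1{5x},\frac53\Big)dx=\tfrac15\big(1+\ln\tfrac{25}3\big)<\tfrac58.$$

With (9), this yields $|c|\le2$. ∎

## Appendix B: Proof of Lemma 4

We treat each component of $\Gamma$ separately. Let $\mathcal K$ be the set of periodic $f\in W^{2,\infty}$ with

$$|f|\le Kh^3,\qquad|f'|\le Kh^2,\qquad|f''|\le1.$$

It is convex and compact in $C^1$. We choose $K$ below and then take $h$ small in terms of $K$. Implied constants do not depend on $K$.

*Step 1: crossings.* Let $f\in\mathcal K$. By (G1), if $\gamma(s)$ is within $Kh^3$ of a grid line, then $\Gamma$ crosses that line within parameter distance $Kh^{2.4}$ of $s$. The tangent of $\gamma+f\nu$ differs from that of $\gamma$ by $O(Kh^2)$. So the perturbed curve has the same crossings, at parameters $t_j=s_j+O(Kh^{2.4})$.

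By (G1) and Rolle's theorem, two crossings of the same line are at least $h^{0.6}/C$ apart. Hence no cell is visited twice, and two of any three consecutive crossings lie on distinct parallel lines. Also $s_{j+1}-s_j\ge h\max(\delta_j,\delta_{j+1})$, and (G2) gives $\delta_j\ge h^{1.1}$. The order of the crossings is therefore preserved. The numbers $t_j/h$ form a mesh with $\ell_{j-1},\ell_j\ge\delta_j/2$.

Let $A_j(f)$ be the area gained in $Q_j$. The normal segment of length $|f(s)|$ stays in one cell unless $s$ is within $Kh^{2.4}$ of a crossing. Hence

$$a_j:=\frac1{h\ell_j}\Big(\int_{t_j}^{t_{j+1}}f\,ds-A_j(f)\Big)=O\Big(\frac{K^2h^{5.4}}{h^{2.1}}\Big)=O(K^2h^{3.3}).$$

The perturbed curve has curvature

$$\kappa_f=\frac{\kappa-\big(\arctan\frac{f'}{1+\kappa f}\big)'}{\sqrt{(1+\kappa f)^2+f'^2}}.$$

Thus $H:=\kappa_f+f''=\kappa+O(Kh^3)$.

*Step 2: a linear problem.* We seek a periodic $\phi\in W^{2,\infty}$ and constants $\eta_j$ such that, on each $(t_j,t_{j+1})$,

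$$\phi''=H-\eta_j\quad\text{and}\quad\phi\text{ has mean }a_j.\tag{12}$$

If $\phi=f$, these conditions say that $\kappa_f=\eta_j$ and $A_j(f)=0$, as required.

Put $\omega_j=\phi'(t_j)/h^2$. The first condition determines $\phi'$ on the interval from its end values. It equals their linear interpolant plus

$$\tfrac12\kappa'(s_j)(s-t_j)(s-t_{j+1})+O(h^3).$$

Let $N_j$ be the piecewise linear hat function at $t_j$. The second condition requires $\int\phi'N_j=a_j-a_{j-1}$, that is,

$$\ell_{j-1}\omega_{j-1}+2(\ell_{j-1}+\ell_j)\omega_j+\ell_j\omega_{j+1}=\tfrac14\kappa'(s_j)(\ell_{j-1}^3+\ell_j^3)+\frac{6(a_j-a_{j-1})}{h^3}+O(h).$$

This system has a unique solution. Summing over $j$ gives $\int\phi'=0$, so $\phi$ is periodic, and one prescribed mean fixes its additive constant. Hence (12) is uniquely solvable. Comparison with (1) gives

$$\omega_j=\kappa'(s_j)M_j+O(h^{1/4}),\qquad\eta_j=\bar H_j-h\,\frac{\omega_{j+1}-\omega_j}{\ell_j},\tag{13}$$

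where $\bar H_j$ is the mean of $H$ on $(t_j,t_{j+1})$.

*Step 3: comparison with the tangent line.* On the window $|s-s_j|\le h^{0.98}$, the curve $\Gamma$ is within $O(h^{1.96})$ of its tangent line at $s_j$. Consider either family of grid lines.

If the sine of its angle with this tangent is at least $h^{0.6}$, the crossings of the curve and of the tangent correspond. Their parameters differ by $O(h^{1.36})$, and corresponding crossings lie on the same side of $s_j$. Otherwise, (G1) keeps $\gamma(s_j)$ at distance $h^{1.5}$ from the family. Neither the curve nor the tangent then meets it in the window, since both move toward it by only $O(h^{1.58})$.

After sorting, the gaps of our mesh with $|i-j|\le h^{-0.01}$ differ by $O(h^{0.36})$ from those of the line mesh of the tangent. By (2), so do the moments at $j-1$, $j$ and $j+1$. In both meshes the gaps next to node $j$ are at least $\delta_j/2$. The two difference quotients in (3) are bounded for the line mesh, by Lemma 2. They therefore differ between the meshes by $O(h^{0.36}/\delta_j)$.

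Let $W_j$ be the weight of node $j$ in the line mesh. We have $\bar H_j-\bar H_{j-1}=\frac12h\kappa'(s_j)(\ell_{j-1}+\ell_j)+O(h^2)$. So (3) and (13) give

$$\Delta_j=h\kappa'(s_j)W_j+O(h^{5/4}/\delta_j),\qquad|\eta_j-\kappa(s_j)|\le Ch^{0.15}.\tag{14}$$

*Step 4: the fixed point.* By (13), $|\phi'|\le C_0h^2$, with $C_0$ independent of $K$. The prescribed means then give $|\phi|\le3C_0h^3$. By (14), $|\phi''|\le Ch^{0.15}$. With $K=3C_0$, the map $f\mapsto\phi$ sends $\mathcal K$ into itself.

This map is continuous. Indeed, convergence in $\mathcal K$ implies convergence of the $t_j$ and $a_j$, and weak-* convergence of $f''$. Since $H$ is affine in $f''$, problem (12) passes to the limit, and its solution is unique. Schauder's theorem now gives a fixed point, which defines $S^*$.

*Step 5: the sums.* We first claim that, for every arc $A$,

$$h\sum_{s_j\in A}\alpha_j^{-1}\le C|A|+Ch^{0.4}.\tag{15}$$

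Fix a family of grid lines. By admissibility, $\Gamma$ splits into finitely many fixed arcs on which the sine of the angle with the family is either bounded below or monotone. On each of them, $h/\alpha_j$ is at most a constant times the distance to a neighboring crossing of the family. In the monotone case, take the neighbor with the smaller angle. Only a bounded number of end terms remain, and each is at most $h^{0.4}$. This proves (15).

By (G2), the errors in (14), divided by $\alpha_j$, sum to $O(h^{0.15})$. The first estimate in (5) now follows from (15) and Lemma 2. It allows us to replace $s_j^*$ by $s_j$ and $\theta_j^*$ by $\theta(s_j)$ in the second sum, since $c_j$ changes by $o(1)/\alpha_j$.

Consider a compact arc on which $\kappa\ne0$ and $\theta\notin\frac\pi2\mathbb Z$. It is a graph $y=Y(x)$ with $Y''\ne0$, and its vertical crossings $x_i$ are spaced by $h$. We use van der Corput's estimate [16, Theorem 2.2]: a phase whose second derivative is comparable to $\Lambda$ on an interval of length $N$ has exponential sum $O(N\Lambda^{1/2}+\Lambda^{-1/2})$. For each integer $k\ne0$, it gives

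$$h\sum_ie^{2\pi\mathrm i\,kY(x_i)/h}=O_k(h^{1/2}),$$

uniformly over subarcs and offsets. By Weyl's criterion, the heights of the crossings within their cell edges equidistribute on every subarc.

The weight $W_j$ is a bounded function of the direction and of this height. It is continuous except where the height is that of a vertex. The vertical crossings therefore contribute $\int\kappa'p\tan\theta\,ds+o(1)$ to the second sum in (5). In the same way, the horizontal crossings contribute $-\int\kappa'q\cot\theta\,ds+o(1)$.

Finally, $\kappa'=0$ almost everywhere on $\{\kappa=0\}$. So finitely many arcs of this kind carry all but an arbitrarily small part of $\int|\kappa'|\,ds$. By (15) and the continuity of $\kappa'$, the upper limit of the remaining contribution is at most $C$ times that part. This proves (5). ∎

## Appendix C: Proof of Lemma 5

We work near one component of $\Gamma$, of length $L$. Let $\psi>0$ be the ground state of $\mathcal Q$ on it, with eigenvalue $\mu_0\ge\mu(S)$. The function $\beta=-\psi'/\psi$ is Lipschitz and satisfies

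$$\beta'-\beta^2-\kappa^2-V=\mu_0.\tag{16}$$

*Step 1: extending the curvatures.* We define a bounded function $\tilde\eta$ on $\{|r|\le2h\}$ that equals $\eta_k$ on each $Q_k$.

Put $\lambda=h^{0.9}$. Let $f_j(s,r)$ be the signed distance from $X(s,r)$ to the line crossed at $s_j^*$, positive on the side being entered. Since $\lambda=o(\alpha_j)$, for $|s-s_j^*|\le2\lambda$ we have

$$\partial_sf_j=\alpha_j(1+o(1)),\qquad f_j(s_j^*,r)=c_j\alpha_jr\,(1+o(1)).$$

Let $\sigma_j(r)$ minimize $|f_j(\cdot,r)|$ on the window $|s-s_j^*|\le\lambda$. We always have $|s_j^*-\sigma_j(r)|\le2|r|/\alpha_j$. If $\alpha_j\ge5h^{0.1}$, the window contains a zero of $f_j(\cdot,r)$, and

$$s_j^*-\sigma_j(r)=c_jr\,(1+o(1)).\tag{17}$$

Lifting $s$ and $j$ periodically, set

$$\tilde\eta(s,r)=\bar\eta(s)+\sum_j\Delta_j\big(\mathbf 1_{s>\sigma_j(r)}-\mathbf 1_{s>s_j^*}\big).$$

This function is bounded, by (5).

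Suppose $X(s,r)$ lies in the interior of $Q_k$. Then $s$ is within $2h$ of every parameter of the $k$th arc. If $s$ is inside the $j$th window, then $s>\sigma_j(r)$ means $f_j(s,r)>0$. This is equivalent to $j\le k$, because the curve crosses that line only once in the doubled window. If $s$ is outside the window, then $s>\sigma_j(r)$ is again equivalent to $j\le k$. The sum telescopes, and $\tilde\eta=\eta_k$ almost everywhere on $Q_k$.

*Step 2: the corrector.* For $0\le s\le L$ and $|r|\le2h$, put

$$G_0(s,r)=\int_0^s\big(J(\tilde\eta-\bar\eta)-Vr\big)\,ds'.$$

Call a crossing exceptional if it is within $\lambda$ of an end of the integral, or if $\alpha_j<5h^{0.1}$. By admissibility, these crossings lie in a bounded number of arcs of length $o(1)$. Each contributes $O(|\Delta_j||r|/\alpha_j)$, so their total is $o(1)|r|$ by (5). Every other crossing contributes $\Delta_jc_jr(1+o(1))$, by (17). The second part of (5) now gives $|G_0|\le o(1)|r|$, uniformly.

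Define $G=G_0-(s/L)G_0(L,r)$ for $|r|\le2h$, and $G=0$ elsewhere. It is periodic in $s$.

*Step 3: the field.* Let $\zeta(r)\in[0,1]$ be a smooth cutoff supported in $(-\rho,\rho)$ and equal to $1$ near $0$. Set $z=a\nu^*+b\tau^*$, where

$$a=\zeta(r)\Big(1-\tfrac12(\beta^2+\varepsilon)r^2\Big),\qquad b=\zeta(r)\beta r+G.$$

Property (a) holds for small $\rho$ and $h$. In the sense of distributions,

$$\operatorname{div}z=J^{-1}\big(\partial_r(Ja)+\partial_sb\big).$$

No derivative of $G$ in $r$ appears, so cutting it off creates no singular term. The divergence is bounded. Its integral over $\{r<0\}$ is $\int v\,ds$, which proves (b). For $|r|\le2h$,

$$J^{-1}\partial_r(Ja)=\bar\eta-\big(\kappa^2+\beta^2+\varepsilon+o(1)\big)r,$$

$$J^{-1}\partial_sb=\tilde\eta-\bar\eta+\big(\beta'-V+o(1)\big)r.$$

By (16), the sum is $\tilde\eta+(\mu_0-\varepsilon+o(1))r$. This proves (c). ∎

## Appendix D: Proof of Lemma 6

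The function $u=\chi_E-\chi_{S^*}$ vanishes outside the cells $Q_j$, and these lie in $\{|r|<2h\}$. Let $\chi=\chi_E\circ X$, and consider the non-negative measure

$$e=|\nabla_{s,r}\chi|+\partial_r\chi\qquad\text{on }\{|r|<\rho\}.$$

We claim that its mass is at most $C\mathcal E(\chi_E)$. For a unit vector $n$, we have $2(1-z\cdot n)=1-|z|^2+|n-z|^2$. With Lemma 5(a), this gives $1-\nu^*\cdot n\le C(1-z\cdot n)$. Since $J\in[\frac12,2]$, the claim follows for smooth images by a change of variables. It passes to $\chi_E$ by strict approximation and lower semicontinuity.

Let $W$ be a parameter interval of length $5h$, and let $e_W$ be the mass of $e$ over $W$. It suffices to prove

$$\int_W\int|r|\,|u|\,dr\,ds\le Ch^2e_W,\tag{18}$$

since we can sum over a cover with bounded overlap. The left side is $O(h^3)$, so we may assume $e_W\le h/4$.

Put $F(s)=\int u(s,r)\,dr$. Call $s$ *good* if $\chi(s,\cdot)$ has exactly one jump, which is then at $r=F(s)$. Almost every other slice contains an upward jump. The bad parameters in $W$ therefore have measure at most $e_W$.

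The total variation of $\chi$ over $W$ is $|W|+e_W$. By the Cauchy–Schwarz inequality, the essential oscillation of $F$ on $W$ is at most

$$\int_W\int|\partial_s\chi|\le\sqrt{2e_W(|W|+e_W)}\le C\sqrt{he_W}.$$

Let $B$ be the union of the cells $Q_j$ that meet the slab over the middle fifth of $W$. It lies over $W$, and consistency gives $\int_Bu=0$. Suppose $F\ge f>0$ almost everywhere on $W$. Then $u\ge0$ on all good slices, so

$$0=\int_Bu\ge\tfrac14fh-Che_W.$$

Hence $f\le Ce_W$. The same argument applies to $-F$. Together with the oscillation bound, this gives $|F|\le C\sqrt{he_W}$ almost everywhere on $W$.

A good slice contributes $F^2/2$ to the inner integral in (18), and a bad slice contributes at most $4h^2$. Integrating over $W$ proves (18). ∎

## References

[1] M. Fatemi, A. Amini, L. Baboulaz and M. Vetterli, "Shapes from pixels," *IEEE Trans. Image Process.*, vol. 25, 2016. arXiv:1508.05789.

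[2] G. Carlier and M. Comte, "On a weighted total variation minimization problem," *J. Funct. Anal.*, vol. 250, 2007.

[3] T. F. Chan, S. Esedoglu and M. Nikolova, "Algorithms for finding global minimizers of image segmentation and denoising models," *SIAM J. Appl. Math.*, vol. 66, 2006.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, "On representer theorems and convex regularization," *SIAM J. Optim.*, vol. 29, 2019.

[5] K. Bredies and M. Carioni, "Sparsity of solutions for variational inverse problems with finite-dimensional data," *Calc. Var. Partial Differential Equations*, vol. 59, 2020.

[6] Y. De Castro, V. Duval and R. Petit, "Exact recovery of the support of piecewise constant images via total variation regularization," *Inverse Problems*, vol. 40, 105012, 2024.

[7] M. Holler and B. Wirth, "Exact reconstruction and reconstruction from noisy data with anisotropic total variation," arXiv:2207.04757.

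[8] A. Cohen, O. Mula and A. Somacal, "High order recovery of geometric interfaces from cell-average data," arXiv:2402.00946.

[9] A. Schiemann and P. Manns, "Discretization of total variation in optimization with integrality constraints," arXiv:2403.08346.

[10] J. H. Ahlberg, E. N. Nilson and J. L. Walsh, *The Theory of Splines and Their Applications*. Academic Press, 1967.

[11] A. Sard, "Best approximate integration formulas; best approximation formulas," *Amer. J. Math.*, vol. 71, 1949.

[12] M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, vol. 20, 2004.

[13] J. Fischer, S. Hensel, T. Laux and T. M. Simon, "The local structure of the energy landscape in multiphase mean curvature flow: Weak-strong uniqueness and stability of evolutions," arXiv:2003.05478.

[14] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

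[15] A. Ferriero and N. Fusco, "A note on the convex hull of sets of finite perimeter in the plane," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 11, 2009.

[16] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
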